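\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Shap}{\mathit{Shap}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\p}{\mathbf{p}}

\title{A Short Proof of the Hardness of SHAP\\ under Distributional Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The SHAP score of a feature depends on a probability distribution that is seldom known exactly. Cifuentes, Bertossi, Pardal, Abriola, Martinez and Romero proved that maximizing the score over a hyperrectangle of product distributions is NP-hard, even for decision trees. We give a simpler proof. From a graph and an integer $k$ we build a decision tree whose score, at the distribution encoding a set $U$ of nodes, is a positive multiple of $|U|-|E(U)|-k$, where $E(U)$ is the set of edges inside $U$. Hence the score can be non-negative exactly when the graph has an independent set of size $k$. No probability has to be tuned, and no sum of Shapley weights has to be evaluated or compared with another. The same identity gives the hardness of the ambiguity, irrelevancy and dominance problems, which previously required a second, longer construction.
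\end{abstract}

\section{Introduction}

A common way to explain the decision of a classifier is to give each feature a number that measures its part in the outcome. The \emph{SHAP score}~\cite{lundberg} takes this number to be a Shapley value~\cite{shapley}. The players are the features, and a coalition is worth the expected output of the classifier when its features are held fixed and the others are drawn at random. An explanation of this kind is therefore only as reliable as the distribution used for the draw.

Cifuentes et al.~\cite{cifuentes} study this dependence for independent binary features whose probabilities are only known to lie in given intervals. Their main theorem says that deciding whether the score can reach a given threshold is NP-hard for decision trees~\cite[Theorem~5]{cifuentes}, although for any single such distribution the score is computable in polynomial time~\cite{arenas,vandenbroeck}. They also prove that it is hard to decide whether the score can change sign, whether it can vanish, and whether one feature always scores at least as high as another~\cite[Theorem~7]{cifuentes}.

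In this paper we derive both theorems from one observation. Suppose that we explain the all-zero entity, that every probability is $0$ or $1$, and that every accepted entity has exactly two ones apart from the scored feature $x$. Then all the accepted entities that contribute to the score do so with the \emph{same} weight, and their value on $x$ gives the sign of the contribution. The sign of the score is thus found by counting.

\begin{example}\label{ex:path}
Let $M$ accept exactly the six entities in Table~\ref{tab:path}. Consider the score of $x$ for the all-zero entity when $p_x=p_w=p_z=1$. A row contributes only if all its ones have positive probability. For $(p_{v_1},p_{v_2},p_{v_3})=(0,0,0)$ this leaves the last row, with weight $\frac13$, and the score is $-\frac13$. For $(1,1,1)$ all rows contribute, each with weight $\frac1{60}$, and they cancel. For $(1,0,1)$ two positive rows and one negative row contribute, each with weight $\frac1{30}$, and the score is $\frac1{30}$. This last choice encodes the independent set $\{v_1,v_3\}$ of the path $v_1v_2v_3$.
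\end{example}

\begin{table}[h]
\centering
\begin{tabular}{c|ccccc|c}
$x$ & $w$ & $z$ & $v_1$ & $v_2$ & $v_3$ & sign\\ \hline
0&1&0&1&0&0&$+$\\
0&1&0&0&1&0&$+$\\
0&1&0&0&0&1&$+$\\
1&0&0&1&1&0&$-$\\
1&0&0&0&1&1&$-$\\
1&1&1&0&0&0&$-$
\end{tabular}
\caption{The accepted entities for the path $v_1v_2v_3$ and $k=1$.}
\label{tab:path}
\end{table}

\paragraph{Related work.}
The only earlier proofs of these theorems that we know of are those in~\cite{cifuentes}, which reduce from VERTEX-COVER. There the score splits into a penalty for uncovered edges and a term that depends on the size of the cover. One writes the size term as a binomial sum of Shapley weights, checks that it increases, bounds the penalty from below, and tunes an auxiliary probability so that the penalty prevails. The related problems need a second classifier and further inequalities between binomial sums. All these steps disappear here. We do keep several ideas of~\cite{cifuentes}: explaining the all-zero entity, encoding node sets by vertices of the hyperrectangle, accepting one entity per edge, and testing dominance against a feature of score zero.

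Our other ingredients are also known. The formula $\max_U(|U|-|E(U)|)$ for the independence number is classical; see, e.g.,~\cite{abello}. For a distribution concentrated on one entity, SHAP is the baseline Shapley value of~\cite{sundararajan}. Huang and van Bremen~\cite{huang} likewise store in a decision tree the edges of a graph with an added universal node, in order to prove \#P-hardness for a different importance measure. In another direction, Zhu et al.~\cite{zhu} compute SHAP intervals for trees when the uncertainty lies in the leaf values.

\paragraph{Our contributions.}
\begin{enumerate}
\item We give a reduction in which nodes, edges and the target size all carry the same weight, so that this weight factors out. It proves the main theorem of~\cite{cifuentes}, already for threshold $0$ and interval endpoints in $\{0,1\}$.
\item We deduce the hardness of each related problem from the same reduction in a few lines.
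\end{enumerate}
The only outside result used in the hardness proofs is the NP-hardness of INDEPENDENT-SET.

\paragraph{Organization.}
Sections~\ref{sec:prelim} and~\ref{sec:framework} recall the score and the decision problems. Section~\ref{sec:complexity} contains the proofs, the main one being that of Theorem~\ref{thm:main}. Section~\ref{sec:conclusions} discusses two extensions.

\section{Preliminaries}\label{sec:prelim}

Fix a finite set $X$ of binary \emph{features}. We identify an \emph{entity} with the set $e\subseteq X$ of its features of value $1$, so the all-zero entity is $\emptyset$. A \emph{classifier} is a function $M:2^X\to\{0,1\}$, and it \emph{accepts} the entities that it maps to $1$. We write $[A]$ for the truth value, $1$ or $0$, of a statement $A$.

Each point $\p=(p_y)_{y\in X}\in[0,1]^X$ defines the \emph{product distribution}
\[
\mathbb{P}_\p(Y)=\prod_{y\in Y}p_y\prod_{y\in X\setminus Y}(1-p_y),\qquad Y\subseteq X.
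\]
If the features in $S$ keep their values in $e$ and the others are drawn from $\mathbb{P}_\p$, the expected output is
\begin{equation}\label{eq:phi}
\phi_{M,e}(S)=\sum_{Y\subseteq X}\mathbb{P}_\p(Y)\,M\bigl((e\cap S)\cup(Y\setminus S)\bigr).
\end{equation}
This is the conditional expectation of $M$ given agreement with $e$ on $S$, whenever that event has positive probability. It coincides with the explicit formula used in~\cite{cifuentes} on all of $[0,1]^X$.

\begin{definition}[SHAP score]
The \emph{SHAP score} of $x\in X$ for $M$ and $e$ is
\[
\Shap(M,e,x)=\sum_{S\subseteq X\setminus\{x\}}c_{|S|}\bigl(\phi_{M,e}(S\cup\{x\})-\phi_{M,e}(S)\bigr),
\qquad c_i=\frac{i!\,(|X|-i-1)!}{|X|!}.
\]
\end{definition}

A \emph{decision tree} tests one feature at each internal node and has a label $0$ or $1$ at each leaf. A Boolean circuit is \emph{decomposable} if the inputs of each $\wedge$-gate involve disjoint sets of features, and \emph{deterministic} if no entity satisfies two inputs of the same $\vee$-gate. A tree that repeats no feature along a path becomes such a circuit in linear time: replace each node that tests $y$ and has subtrees $C_0,C_1$ by $(\neg y\wedge C_0)\vee(y\wedge C_1)$.

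\section{SHAP under Distributional Uncertainty}\label{sec:framework}

The notions in this section come from~\cite{cifuentes}. The admissible distributions form a \emph{hyperrectangle} $\I=\prod_{y\in X}[a_y,b_y]\subseteq[0,1]^X$, given by its rational endpoints.

\begin{definition}[SHAP polynomial]
We write $\Shap_{M,e,x}(\p)$ for the score $\Shap(M,e,x)$ under $\mathbb{P}_\p$, and call this function of $\p$ the \emph{SHAP polynomial}.
\end{definition}

By~\eqref{eq:phi}, the SHAP polynomial is a linear combination of the products $\mathbb{P}_\p(Y)$. It is therefore \emph{multilinear}, that is, affine in each variable. The central problem is the following.

\begin{center}
\fbox{\begin{minipage}{0.8\textwidth}
\textsc{Problem}: REGION-MAX-SHAP

\textsc{Input}: $M$, $e$, $x$ and $\I$ as above, and a threshold $q\in\mathbb{Q}$.

\textsc{Output}: Does $\Shap_{M,e,x}(\p)\ge q$ hold for some $\p\in\I$?
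\end{minipage}}
\end{center}

Reversing the inequality gives REGION-MIN-SHAP. Three further problems have no threshold:
\begin{itemize}
\item REGION-AMBIGUITY: does $\Shap_{M,e,x}$ take both a positive and a negative value on $\I$?
\item REGION-IRRELEVANCY: does $\Shap_{M,e,x}$ vanish somewhere on $\I$?
\item FEATURE-DOMINANCE: given a second feature $y$, does $x$ \emph{dominate} $y$, meaning that $\Shap_{M,e,x}\ge\Shap_{M,e,y}$ throughout $\I$?
\end{itemize}

\section{Complexity Results}\label{sec:complexity}

\subsection{Preliminaries on multilinear polynomials}

The \emph{vertices} of $\I$ are its points with $p_y\in\{a_y,b_y\}$ for every $y$. We need one standard fact (see, e.g.,~\cite{laneve}).

\begin{proposition}\label{prop:vertex}
A multilinear polynomial $f$ attains its maximum and its minimum over $\I$ at vertices, and it takes on $\I$ every value between the two.
\end{proposition}

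\begin{proof}
Since $f$ is affine in each variable, the coordinates of any point can be moved to endpoints, one at a time, without decreasing $f$. The same applies to $-f$. The last claim holds because $f$ is continuous and $\I$ is connected.
\end{proof}

\subsection{Complexity of REGION-MAX-SHAP}

Proposition~\ref{prop:vertex} lets a vertex serve as a certificate. This gives the upper bound, as in~\cite{cifuentes}.

\begin{corollary}\label{cor:np}
REGION-MAX-SHAP and REGION-MIN-SHAP belong to NP for every class of classifiers whose SHAP scores at rational points $\p$ are computable in polynomial time.
\end{corollary}

Decision trees and decomposable and deterministic circuits satisfy this hypothesis~\cite{arenas,vandenbroeck}. We now prove the matching lower bound.

\begin{theorem}[{\cite[Theorem~5]{cifuentes}}]\label{thm:main}
REGION-MAX-SHAP is NP-hard both for decision trees and for decomposable and deterministic Boolean circuits.
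\end{theorem}

\begin{proof}
We reduce from the NP-complete problem INDEPENDENT-SET~\cite{garey}: given a simple graph $G=(V,E)$ and an integer $1\le k\le|V|$, decide whether $\alpha(G)\ge k$, where $\alpha(G)$ is the largest size of a set of pairwise non-adjacent nodes. Writing $E(U)$ for the set of edges contained in $U$, we have
\begin{equation}\label{eq:alpha}
\alpha(G)=\max_{U\subseteq V}\bigl(|U|-|E(U)|\bigr).
\end{equation}
Indeed, a largest independent set gives the value $\alpha(G)$. Conversely, deleting from any $U$ one endpoint of each edge in $E(U)$ leaves an independent set of size at least $|U|-|E(U)|$.

\emph{The instance.} Let $X=V\cup\{x,w,z_1,\dots,z_k\}$, where the last $k+2$ features are new, and define two families of pairs:
\[
P=\bigl\{\{w,v\}:v\in V\bigr\},\qquad
N=E\cup\bigl\{\{w,z_i\}:1\le i\le k\bigr\}.
\]
The classifier $M$ accepts exactly the entities $T$ with $T\in P$ and the entities $T\cup\{x\}$ with $T\in N$. The hyperrectangle $\I$ has the interval $[0,1]$ for each feature in $V$ and $[1,1]$ for the others. Take $e=\emptyset$ and $q=0$.

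A decision tree for $M$ reads the features in a fixed order, rejects as soon as the values read match none of the $|V|+|E|+k$ accepted entities, and accepts otherwise. It has at most $|X|(|V|+|E|+k)$ internal nodes. Both the tree and the corresponding circuit can be built in polynomial time.

\emph{The score.} The vertices of $\I$ are the points $\p^U$, for $U\subseteq V$, whose distribution is concentrated on the entity $B\cup\{x\}$, where $B=U\cup\{w,z_1,\dots,z_k\}$. At $\p^U$, equation~\eqref{eq:phi} gives, for every $S\subseteq X\setminus\{x\}$,
\begin{align*}
\phi_{M,e}(S\cup\{x\})-\phi_{M,e}(S)
&=M(B\setminus S)-M\bigl((B\setminus S)\cup\{x\}\bigr)\\
&=[B\setminus S\in P]-[B\setminus S\in N].
\end{align*}
Fix a pair $T\subseteq B$. The sets $S\subseteq X\setminus\{x\}$ with $B\setminus S=T$ are the sets $(B\setminus T)\cup R$ with $R\subseteq V\setminus U$. Their total weight $\gamma_U=\sum_{R\subseteq V\setminus U}c_{|B|-2+|R|}$ is positive and does not depend on $T$. Since $B$ contains $|U|$ pairs of $P$ and $|E(U)|+k$ pairs of $N$,
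\begin{equation}\label{eq:key}
\Shap_{M,e,x}(\p^U)=\gamma_U\,\bigl(|U|-|E(U)|-k\bigr).
\end{equation}

By Proposition~\ref{prop:vertex}, the score is non-negative somewhere on $\I$ if and only if it is non-negative at some $\p^U$. By~\eqref{eq:alpha} and~\eqref{eq:key}, this happens if and only if $\alpha(G)\ge k$.
\end{proof}

Exchanging the leaf labels replaces $\phi_{M,e}$ by $1-\phi_{M,e}$ and so negates the score. Hence Theorem~\ref{thm:main} holds for REGION-MIN-SHAP as well.

\subsection{Related problems}

\begin{corollary}
Under the hypothesis of Corollary~\ref{cor:np}, REGION-AMBIGUITY and REGION-IRRELEVANCY belong to NP, and FEATURE-DOMINANCE belongs to coNP.
\end{corollary}

\begin{proof}
Apply Proposition~\ref{prop:vertex}. Ambiguity is certified by a vertex of score $>0$ and one of score $<0$, and irrelevancy by a vertex of score $\ge0$ and one of score $\le0$. Failure of dominance is certified by a vertex where the multilinear polynomial $\Shap_{M,e,x}-\Shap_{M,e,y}$ is negative.
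\end{proof}

The lower bounds can be read off~\eqref{eq:key}.

\begin{theorem}[{\cite[Theorem~7]{cifuentes}}]\label{thm:related}
For decision trees, REGION-IRRELEVANCY and REGION-AMBIGUITY are NP-hard, and FEATURE-DOMINANCE is coNP-hard.
\end{theorem}

\begin{proof}
Use the instance of Theorem~\ref{thm:main}. By~\eqref{eq:key} the score is negative at $\p^\emptyset$. By~\eqref{eq:alpha}, \eqref{eq:key} and Proposition~\ref{prop:vertex}, its maximum over $\I$ has the same sign (negative, zero or positive) as $\alpha(G)-k$. So the score vanishes somewhere if and only if $\alpha(G)\ge k$, and it takes both signs if and only if $\alpha(G)>k$. The latter condition is also NP-hard to decide, since adding an isolated node raises $\alpha$ by one.

For dominance, apply the construction to $G$ with an added isolated node $d$, and shrink the interval of $d$ to $[0,0]$. The remaining vertices are the points $\p^U$ with $d\notin U$, so by~\eqref{eq:key} the maximum score of $x$ still has the sign of $\alpha(G)-k$. The feature $d$ belongs neither to $e$ nor to any entity of positive probability. Hence~\eqref{eq:phi} gives $\phi_{M,e}(S\cup\{d\})=\phi_{M,e}(S)$ for all $S$, and the score of $d$ is $0$ on the whole region. Therefore $d$ dominates $x$ if and only if $\alpha(G)\le k$.
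\end{proof}

\section{Conclusions}\label{sec:conclusions}

The hardness of all five problems follows from the single identity~\eqref{eq:key}. The features $w,z_1,\dots,z_k$ serve only to make the nodes and the target $k$ into pairs, like the edges. Once all terms have the same shape, the Shapley weights form a common positive factor.

\paragraph{Other scores.}
The hardness proofs use only that the weight of a coalition is positive and depends on its size alone. The same instances therefore prove Theorems~\ref{thm:main} and~\ref{thm:related} for any positive weights $c_i$, for instance the Banzhaf weights $c_i=2^{1-|X|}$.

\paragraph{Degenerate distributions.}
Like the reduction in~\cite{cifuentes}, ours uses probabilities $0$ and $1$, where~\eqref{eq:phi} extends the conditional expectation by continuity. Appendix~\ref{sec:appendix} shows that Theorem~\ref{thm:main} does not depend on this convention.

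\appendix
\section{Appendix}\label{sec:appendix}

The following supplement is not used in the proofs above.

\begin{proposition}
REGION-MAX-SHAP remains NP-hard for decision trees when the hyperrectangle lies in $(0,1)^X$, so that every entity has positive probability.
\end{proposition}

\begin{proof}
Start from the instance of Theorem~\ref{thm:main}, and put $n=|X|$ and $\eta=1/n!$. Every $c_i$, and hence every $\gamma_U$, is at least $\eta$. The maximum score over $\I$ is thus at least $\eta$ if $\alpha(G)>k$, and at most $0$ otherwise.

On $[0,1]^X$, each $\phi_{M,e}(S)$ takes values in $[0,1]$ and is affine in each coordinate, so its partial derivatives lie in $[-1,1]$. The weights $c_{|S|}$ sum to $1$ over $S\subseteq X\setminus\{x\}$, so the partial derivatives of the score lie in $[-2,2]$. Let $\delta=\eta/(8n)$ and apply $t\mapsto\delta+(1-2\delta)t$ to every coordinate. This maps $\I$ onto a hyperrectangle $\I'\subseteq(0,1)^X$ whose endpoints have $O(n\log n)$ bits. Each coordinate moves by at most $\delta$, so the score changes by at most $2n\delta=\eta/4$. Consequently the score reaches the threshold $\eta/2$ on $\I'$ if and only if $\alpha(G)>k$.
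\end{proof}

\end{document}
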